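# ELEMENTARY PROOFS FOR EMPIRICAL ESTIMATES IN LIPSCHITZ STOCHASTIC PROGRAMS WITH SECOND ORDER STOCHASTIC DOMINANCE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal value of a stochastic program with a second order dominance constraint can be estimated from an independent sample of size $N$. Kaňková and Omelchenko stated that the error is $o(N^{-\gamma})$ in probability for $0<\gamma<1/2-1/r$. They assume a finite moment of order $r>2$, a compact decision set, Lipschitz data and Lipschitz stable constraint sets. We prove their theorem, exactly as stated, in two lines: its stability assumption can never be satisfied.

We therefore also treat the relaxed constraint, for which that assumption can hold, taking a Lipschitz benchmark. The stated rate is then valid if the random vector has dimension at most two, and it can fail in every higher dimension. If the constraint function is also Lipschitz in the decision, with a modulus of linear growth, then a moment of order $p\in(1,2]$ gives every $\gamma<1-1/p$ in every dimension. The proofs are elementary and self-contained.

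*2020 Mathematics Subject Classification.* Primary 90C15.

*Key words and phrases.* Stochastic programming; second order stochastic dominance; empirical estimates; convergence rate; heavy tails.

## 1. Introduction

Let $\xi$ be an $s$-dimensional random vector on a probability space $(\Omega,\mathcal S,P)$, with distribution function $F$, law $P_F$ and support $Z_F$. Let $X\subset\mathbb R^n$ be nonempty and compact. Let $g_0,g:\mathbb R^n\times\mathbb R^s\to\mathbb R$ and $Y:\mathbb R^s\to\mathbb R$ be such that $g_0(x,\xi)$, $g(x,\xi)$ and $Y(\xi)$ are integrable for $x\in X$. For a nonempty set $U\subset\mathbb R$ and $\varepsilon\in\mathbb R$, put

$$
\begin{aligned}
h_{x,u}(z)&=(u-g(x,z))^+-(u-Y(z))^+,\\
X_F^\varepsilon&=\{x\in X:\ \mathsf E_F h_{x,u}(\xi)\le\varepsilon\ \text{ for all }u\in U\}.
\end{aligned}\tag{1}
$$

We consider the problem of finding

$$
\varphi(F,X_F^0)=\inf\{\mathsf E_F g_0(x,\xi):x\in X_F^0\}.\tag{2}
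$$

Two choices of $U$ are of interest:

1. $U=\mathbb R$ gives the *second order stochastic dominance constraint*;
2. $U=[a,b]$ or $U=[a,\infty)$ gives a *relaxed constraint* (see [3] and [8, Section 4.1]).

Replacing $F$ by an empirical distribution function $F^N$ gives the estimate $\varphi(F^N,X^0_{F^N})$. Its error is

$$
e_N=|\varphi(F^N,X^0_{F^N})-\varphi(F,X_F^0)|.
$$

The main theorem of Kaňková and Omelchenko [8, Theorem 5] concerns $U=\mathbb R$. Under assumptions recalled below, including a finite moment of order $r>2$, it asserts for $0<\gamma<1/2-1/r$ that

$$
P\{N^\gamma e_N>t\}\xrightarrow[N\to\infty]{}0\qquad\text{for every }t>0.\tag{3}
$$

The argument in [8] relies on earlier results about stability and about Wasserstein distances between one-dimensional marginals. The Wasserstein approach is continued in [9].

Our first aim is a direct proof of this theorem (Theorem 1). The proof is short because *the theorem as stated is vacuous*. The reason is the same as for the known failure of Slater's condition on the whole line, which is mentioned in [8, Section 4.1]. We have not found this consequence noted elsewhere.

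Such a proof says nothing about estimation. Our second aim is therefore a short proof for arbitrary $U$ that makes no use of vacuity (Theorem 2). There we assume that $Y$ is Lipschitz, as the proof in [8] tacitly does. For $s\ge3$ the rate also uses a Lipschitz condition on $g$ in $x$, and an example shows that this condition cannot simply be dropped.

Empirical approximation of dominance constraints has also been studied by Hu, Homem-de-Mello and Mehrotra [7] and by Liu and Xu [10]. Dentcheva and Römisch [2] prove a limit theorem for convex problems. For finitely many constraints and finite second moments, Oliveira and Thompson [11] obtain the rate $N^{-1/2}$ by chaining and self-normalization. In their own settings, these last two results are sharper than (3). The proofs of (3) given here need no theorem on empirical processes, optimal transport or duality.

Section 2 contains the assumptions and three lemmas. The theorems are proved in Section 3; the proof of Theorem 1 uses none of the lemmas. Section 4 examines the assumptions, and Section 5 concludes.

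## 2. Definitions and Auxiliary Assertions

We write $\|\cdot\|$ for the maximum norm in $\mathbb R^s$, $\|\cdot\|_2$ for the Euclidean norm in $\mathbb R^n$, and $\Delta_n$ for the Hausdorff distance in $\mathbb R^n$. The assumptions of [8, Theorem 5], apart from moment conditions, are the following.

- **A.0** $g_0(x,\cdot)$ is Lipschitz on $\mathbb R^s$, uniformly in $x\in X$.
- **A.1** Either $g_0$ is uniformly continuous on $X\times\mathbb R^s$, or $X$ is convex and $g_0$ is convex in $x$ and bounded on a neighbourhood of $X$.
- **A.2** $F^N$ is determined by the first $N$ terms of an independent sequence $\xi^1,\xi^2,\dots$ with common law $P_F$.
- **A.3** The one-dimensional marginals of $P_F$ are absolutely continuous.
- **B.1** $g(x,\cdot)$ is Lipschitz on $Z_F$, uniformly in $x\in X$, and $g_0(\cdot,z)$ is $L'$-Lipschitz on $X$ for all $z\in Z_F$.
- **B.2** There are $\varepsilon_0,\hat C>0$ such that, for $\varepsilon,\varepsilon'\in[-\varepsilon_0,\varepsilon_0]$, the sets $X_F^\varepsilon$ are nonempty and compact, and $\Delta_n[X_F^\varepsilon,X_F^{\varepsilon'}]\le\hat C|\varepsilon-\varepsilon'|$.

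For general $U$ we introduce two more. The first is also used in the proof in [8], through Lemma 2 of that paper.

- **B.3** $Y$ is Lipschitz on $Z_F$.
- **B.4** There is $K$ such that $|g(x,z)-g(x',z)|\le K(1+\|z\|)\|x-x'\|_2$ for $x,x'\in X$ and $z\in Z_F$.

Let $\mathcal H$ consist of the functions $g_0(x,\cdot)$ and $h_{x,u}$ on $Z_F$, where $x\in X$ and $u\in\mathbb R$. Put

$$
D_N=\sup_{h\in\mathcal H}|\mathsf E_{F^N}h-\mathsf E_Fh|.
$$

If $D_N$ or $e_N$ is not measurable, probabilities involving it are outer probabilities.

The first lemma is deterministic. The inclusions in its proof are those of [8, (22)].

**Lemma 1.** *Let B.1 and B.2 hold. If $D_N\le\varepsilon_0$, then $e_N\le(1+L'\hat C)D_N$.*

*Proof.* The function $\mathsf E_Fg_0(\cdot,\xi)$ is $L'$-Lipschitz. By B.2, its infimum $v(\varepsilon)$ over $X_F^\varepsilon$ is therefore $L'\hat C$-Lipschitz on $[-\varepsilon_0,\varepsilon_0]$. For $\delta=D_N$, definition (1) gives $X_F^{-\delta}\subset X_{F^N}^0\subset X_F^\delta$. Hence

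$$
v(\delta)-\delta\le\varphi(F^N,X^0_{F^N})\le v(-\delta)+\delta .
$$

Both bounds lie within $(1+L'\hat C)\delta$ of $v(0)$. □

The next lemma combines the usual finite net argument with a truncated exponential moment, an idea going back to Fuk and Nagaev [6]. Inequality (4) is a variant of the device used by Catoni [1].

**Lemma 2.** *Let A.0, A.2, B.1, B.3 and B.4 hold, and let $\mathsf E_F\|\xi\|^p<\infty$ for some $p\in(1,2]$. Then $N^\gamma D_N\to0$ in probability for every $\gamma<1-1/p$.*

*Proof.* Put $M(z)=C(1+\|z\|)$. Since $X$ is bounded, we can choose $C$ so that $|g_0|+|g|+|Y|\le M$ on $X\times Z_F$, and so that $g_0(\cdot,z)$ and $g(\cdot,z)$ are $M(z)$-Lipschitz. Then $|h|\le M$ for all $h\in\mathcal H$. Set

$$
m=\mathsf E_FM^p,\qquad R=N^{1/p},\qquad A_N=\{M(\xi^k)\le R\text{ for }k=1,\dots,N\}.
$$

We have $P(A_N^c)\le NP_F\{M^p>N\}\le\mathsf E_F[M^p\mathbf 1_{\{M^p>N\}}]\to0$.

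*One function.* For real numbers with $|w|\le y$,

$$
\mathbf 1_{\{y\le1\}}e^w\le1+w+y^p.\tag{4}
$$

Indeed, for $y\le1$ we have $e^w\le1+w+w^2$ and $w^2\le y^p$, while for $y>1$ the right side is positive. Take $w=\pm h/R$ and $y=M/R$, and integrate:

$$
\mathsf E_F\big[\mathbf 1_{\{M\le R\}}e^{\pm h/R}\big]\le1\pm\frac{\mathsf E_Fh}R+\frac mN\le\exp\Big(\pm\frac{\mathsf E_Fh}R+\frac mN\Big).
$$

By independence, $\mathbf 1_{A_N}\exp\big(\pm\frac NR(\mathsf E_{F^N}h-\mathsf E_Fh)\big)$ has expectation at most $e^m$. Markov's inequality gives

$$
P\Big(A_N\cap\Big\{|\mathsf E_{F^N}h-\mathsf E_Fh|>(n+3)\frac{R\log N}N\Big\}\Big)\le2e^mN^{-n-3}.\tag{5}
$$

*All functions.* Choose a $1/N$-net in $X\times[-R,R]$ with $O(N^{n+2})$ points. Let $\mathcal H_N$ consist of the functions $g_0(x,\cdot)$ and $h_{x,u}$ with $(x,u)$ in this net.

If $M(z)\le R$, then $h_{x,u}(z)$ is $R$-Lipschitz in $x$ and $2$-Lipschitz in $u$. It is also constant in $u$ on each of the half-lines $u\le-R$ and $u\ge R$. So for every $h\in\mathcal H$ there is $h'\in\mathcal H_N$ with

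$$
|h-h'|\le\frac{3R}N\ \text{ on }\{M\le R\},\qquad |h-h'|\le2M\le\frac{2M^pR}N\ \text{ on }\{M>R\}.
$$

Thus $\mathsf E_F|h-h'|\le(3+2m)R/N$, and on $A_N$ also $\mathsf E_{F^N}|h-h'|\le3R/N$. Summing (5) over $\mathcal H_N$, we obtain

$$
D_N\le\big((n+3)\log N+6+2m\big)N^{1/p-1}
$$

outside an event of probability at most $P(A_N^c)+O(1/N)$. □

Without B.4 we discretize $z$ instead of $(x,u)$. This is the dyadic argument of Dudley [4]; see also [5].

**Lemma 3.** *Let A.0, A.2, B.1 and B.3 hold, and let $\mathsf E_F\|\xi\|<\infty$. Then*

1. *$D_N\to0$ almost surely;*
2. *if $s\le2$ and $\mathsf E_F\|\xi\|^r<\infty$ for some $r>2$, then $N^\gamma D_N\to0$ in probability for every $\gamma<1/2-1/r$.*

*Proof.* The functions in $\mathcal H$ have a common Lipschitz constant $\Lambda>0$. Extend each of them to $\mathbb R^s$, with the same constant, by $z\mapsto\inf_{y\in Z_F}(h(y)+\Lambda\|z-y\|)$.

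Fix $R>0$. Repeated bisection gives nested partitions of $[-R,R]^s$ into $2^{ks}$ cubes, $k=0,1,\dots$. Project $z\in\mathbb R^s$ coordinatewise onto $[-R,R]^s$, and let $\pi_k(z)$ be the centre of the cube of level $k$ containing the projection. Let $\mathcal B_k$ be the partition of $\mathbb R^s$ into the level sets of $\pi_k$. For $J\in\mathbb N$,

$$
h=h(0)+\sum_{k=1}^J(h\circ\pi_k-h\circ\pi_{k-1})+(h-h\circ\pi_J).
$$

The $k$-th summand is constant on each $B\in\mathcal B_k$ and has absolute value at most $\Lambda R2^{-k}$. The last term has absolute value at most $\Lambda(R2^{-J}+(\|z\|-R)^+)$. Consequently,

$$
\frac{D_N}\Lambda\le\sum_{k=1}^J\frac R{2^k}\sum_{B\in\mathcal B_k}|P_{F^N}(B)-P_F(B)|+\frac{2R}{2^J}+(\mathsf E_{F^N}+\mathsf E_F)(\|\xi\|-R)^+.\tag{6}
$$

For Assertion 1, let $N\to\infty$ and use the strong law of large numbers. Then let $J\to\infty$, and finally let $R\to\infty$ through the integers.

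For Assertion 2, the binomial variance and the Cauchy–Schwarz inequality bound the expectation of the inner sum in (6) by

$$
\sum_{B\in\mathcal B_k}\sqrt{P_F(B)/N}\le2^{ks/2}N^{-1/2}\le2^kN^{-1/2}.
$$

Take $R=N^{1/r}$ and $J=\lceil\log_2N\rceil$. Since $(\|\xi\|-R)^+\le\|\xi\|^rR/N$, the right side of (6) has expectation $O(N^{1/r-1/2}\log N)$. Markov's inequality completes the proof. □

## 3. Empirical Estimates

### 3.1. Constraints on the Whole Line

The following statement comprises the main theorem of [8] and its companion on consistency.

**Theorem 1** ([8, Theorems 5 and 6]). *Let $U=\mathbb R$ and $\mathsf E_F\|\xi\|<\infty$, and let A.0–A.3, B.1 and B.2 hold. Then $e_N\to0$ almost surely. If, in addition, $\mathsf E_F\|\xi\|^r<\infty$ for some $r>2$, then (3) holds for $0<\gamma<1/2-1/r$.*

*Proof.* If $x\in X_F^\varepsilon$, then by (1) and dominated convergence,

$$
\varepsilon\ \ge\ \mathsf E_Fh_{x,u}(\xi)\ \ge\ -\mathsf E_F(u-Y(\xi))^+\xrightarrow[u\to-\infty]{}0 .
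$$

So $X_F^\varepsilon$ is empty for every $\varepsilon<0$. Hence B.2 is never satisfied, and the theorem holds vacuously. □

**Remark.** Requiring B.2 only for $\varepsilon,\varepsilon'\ge0$ would make the theorem false. Let $\xi$ be uniform on $[-1,1]$, and take $X=\{0\}$, $g_0=0$, $g(x,z)=z$ and $Y(z)=-z$. Then $X_F^\varepsilon=X$ for all $\varepsilon\ge0$. However, $h_{0,1}(z)=-2z$ on $Z_F$. The empirical problem is thus infeasible whenever the sample mean is negative, which has probability $1/2$.

### 3.2. Relaxed Constraints

For other sets $U$, Assumption B.2 can be satisfied (Section 4.1). Assumptions A.1 and A.3 are not needed.

**Theorem 2.** *Let $U\subset\mathbb R$ be nonempty and $\mathsf E_F\|\xi\|<\infty$, and let A.0, A.2 and B.1–B.3 hold. Then $e_N\to0$ almost surely. Moreover, (3) holds in each of the following cases:*

1. *$s\le2$, $\mathsf E_F\|\xi\|^r<\infty$ for some $r>2$, and $0<\gamma<1/2-1/r$;*
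2. *$s$ is arbitrary, B.4 holds, $\mathsf E_F\|\xi\|^p<\infty$ for some $p\in(1,2]$, and $0<\gamma<1-1/p$.*

*Proof.* Almost sure convergence follows from Lemma 1 and the first assertion of Lemma 3. Lemma 1 also gives

$$
P\{N^\gamma e_N>t\}\le P\{D_N>\varepsilon_0\}+P\{(1+L'\hat C)N^\gamma D_N>t\}.
$$

The right side tends to zero, by Lemma 3 in Case 1 and by Lemma 2 in Case 2. □

**Remark.** With $p=2$, Case 2 allows every $\gamma\in(0,1/2)$, which includes the range stated in [8]. It also covers stable marginals with smallest index $\nu\in(1,2)$. Taking $p$ close to $\nu$ then gives every $\gamma\in(0,1-1/\nu)$.

## 4. Analysis of the Assumptions

Nothing in this section is used in the preceding proofs.

### 4.1. Slater's Condition

Assumption B.2 can be verified by the classical argument of Robinson [12]. Let $X$ be convex, let $g(\cdot,z)$ be concave, and assume B.4 and $\mathsf E_F\|\xi\|<\infty$. Then $\psi(x)=\sup_{u\in U}\mathsf E_Fh_{x,u}(\xi)$ is convex and Lipschitz on $X$, and the sets $X_F^\varepsilon=\{x\in X:\psi(x)\le\varepsilon\}$ are compact.

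Suppose that $\psi(\bar x)\le-2\varepsilon_0<0$ for some $\bar x\in X$. For $-\varepsilon_0\le\varepsilon<\varepsilon'\le\varepsilon_0$ and $x\in X_F^{\varepsilon'}$, convexity gives

$$
(1-\lambda)x+\lambda\bar x\in X_F^\varepsilon,\qquad\text{where }\lambda=\frac{\varepsilon'-\varepsilon}{\varepsilon'+2\varepsilon_0}.
$$

Thus B.2 holds with any $\hat C>\operatorname{diam}(X)/\varepsilon_0$.

For a portfolio example, let $X$ be the unit simplex in $\mathbb R^s$, and take $g(x,z)=-g_0(x,z)=x^\top z$. Let $Y(z)=\bar x^\top z-c$ with $\bar x\in X$ and $c>0$, and let $U=[a,\infty)$. Then $\psi(\bar x)\le-cP\{\bar x^\top\xi\le a\}$, so B.1–B.4 all hold whenever this probability is positive.

### 4.2. Dimension

The next example shows that Case 1 of Theorem 2 fails for every $s\ge3$, even if A.1 and A.3 are added. It adapts the classical lower bound for approximating the uniform law by $N$ atoms [4].

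Let $\xi$ be uniform on $[0,1]^s$. The $1$-Lipschitz functions on this cube with mean zero are bounded by $1$ in absolute value. They form a set of the cardinality of the continuum, so we may list them as $q_b$, $b\in[0,1]$. Put

$$
X=[-1,1]\times[0,1],\quad g_0(x,z)=x_1,\quad g(x,z)=x_1+q_{x_2}(z),\quad Y=0,\quad U=[2,3].
$$

For $u\in U$ we have $h_{x,u}=-g(x,\cdot)$ on $Z_F$. Hence $X_F^\varepsilon=[-\varepsilon,1]\times[0,1]$ for $|\varepsilon|\le1$, and $\varphi(F,X_F^0)=0$. For an independent sample, A.0–A.3 and B.1–B.3 hold, and all moments are finite.

Given the sample, let

$$
d(z)=\min_{k\le N}\|z-\xi^k\|,\qquad\rho=\int_{[0,1]^s}d(z)\,\mathrm dz\le1 .
$$

The set where $d\le\frac12(2N)^{-1/s}$ has volume at most $1/2$, so $\rho\ge\frac14(2N)^{-1/s}$. The function $\rho-d$ equals $q_b$ for some $b$, and it takes the value $\rho$ at every sample point. Therefore $(-\rho,b)\in X^0_{F^N}$, and

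$$
e_N\ge\tfrac14(2N)^{-1/s}\qquad\text{for every sample.}
$$

So (3) fails for all $\gamma\in(1/s,1/2)$, although each such $\gamma$ is less than $1/2-1/r$ for large $r$.

This dependence on $s$ does not appear in [8], because Proposition 1 there bounds differences of expectations of Lipschitz functions by distances between marginals alone. That bound is not valid in general for $s\ge2$. If $\eta$ is standard normal, the vectors $(\eta,\eta)$ and $(\eta,-\eta)$ have the same marginals but give different expectations of $|z_1-z_2|$. Lemmas 2 and 3 work with the joint law.

## 5. Conclusion

The main theorem of [8], as stated, follows by letting $u\to-\infty$, which shows that its assumptions are incompatible. For relaxed constraints and a Lipschitz benchmark, the intended conclusion follows from one deterministic inequality and one elementary uniform estimate. It needs no further assumption when $s\le2$. When $s\ge3$, some further assumption is necessary. Condition B.4 suffices, and it also gives rates for distributions with a finite moment of order $p>1$ but infinite variance.

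## References

1. Catoni O., *Challenging the empirical mean and empirical variance: a deviation study*, Ann. Inst. Henri Poincaré Probab. Stat. **48** (2012), 1148–1185.
2. Dentcheva D. and Römisch W., *Stability and sensitivity of stochastic dominance constrained optimization models*, SIAM J. Optim. **23** (2013), 1672–1688.
3. Dentcheva D. and Ruszczyński A., *Optimization with stochastic dominance constraints*, SIAM J. Optim. **14** (2003), 548–566.
4. Dudley R. M., *The speed of mean Glivenko–Cantelli convergence*, Ann. Math. Statist. **40** (1969), 40–50.
5. Fournier N. and Guillin A., *On the rate of convergence in Wasserstein distance of the empirical measure*, Probab. Theory Related Fields **162** (2015), 707–738.
6. Fuk D. Kh. and Nagaev S. V., *Probability inequalities for sums of independent random variables*, Theory Probab. Appl. **16** (1971), 643–660.
7. Hu J., Homem-de-Mello T. and Mehrotra S., *Sample average approximation of stochastic dominance constrained programs*, Math. Program. **133** (2012), 171–201.
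8. Kaňková V. and Omelchenko V., *Empirical estimates in stochastic programs with probability and second order stochastic dominance constraints*, Acta Math. Univ. Comenianae **84** (2015), 267–281.
9. Kaňková V. and Omelčenko V., *Stochastic optimization problems with second order stochastic dominance constraints via Wasserstein metric*, Kybernetika **54** (2018), 1231–1246.
10. Liu Y. and Xu H., *Stability analysis of stochastic programs with second order dominance constraints*, Math. Program. **142** (2013), 435–460.
11. Oliveira R. I. and Thompson P., *Sample average approximation with heavier tails I: non-asymptotic bounds with weak assumptions and stochastic constraints*, arXiv:1705.00822.
12. Robinson S. M., *An application of error bounds for convex programming in a linear space*, SIAM J. Control **13** (1975), 271–273.
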